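\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\eps}{\varepsilon}
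\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}

\title{Common Agency in Continuous Time with Exponential Utilities:\\ Existence and Non-Existence of Pure Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several Principals hire one Agent, who has exponential utility and controls the drift of a Brownian output. Mastrolia and Ren solved the HJB system of this game for risk-neutral Principals, under smoothness and invertibility conditions. We treat Principals with arbitrary constant absolute risk aversions, and path-dependent data. We assume that the Agent's best effort is unique, that his cost grows at least quadratically, that the coefficients are bounded in the state, and that the total payoff is bounded up to a linear term. Efforts and the sensitivity of the total salary are taken in BMO. We identify all pure Nash equilibria with the solutions of one scalar backward stochastic differential inclusion. If the risk aversions are equal, an equilibrium exists with no further condition. If they differ, one exists when each Principal has a unique best reply in an associated static game, as in the linear-quadratic model. Some such condition is needed. With unequal risk aversions, at least two projects and a non-constant linear total payoff, there is no pure equilibrium for an open and dense set of uniformly convex costs, in the local $C^2$ topology.

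\vspace{3mm}
\noindent{\bf Key words:} common agency, moral hazard, risk-averse Principals, backward stochastic differential inclusions.

\vspace{2mm}
\noindent{\bf AMS subject classifications:} 91B43, 91A15, 60H10, 93E20.
\end{abstract}

\tableofcontents

\section{Introduction}

A hydropower company, a town and a farmers' cooperative depend on the upkeep of one river basin, and they entrust it to one contractor. All three can read the gauges for flow and water quality, but none can watch the work. Each therefore offers the contractor a payment indexed on the gauges, without consulting the others. This is a common agency problem with moral hazard, in which each employer is a Principal (\emph{she}) and the contractor is the Agent (\emph{he}). The company may be almost indifferent to risk, while a bad year can ruin the cooperative. We ask whether such employers can settle on a system of contracts from which none wishes to deviate.

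For a single Principal, the continuous-time theory starts with Holmstr\"om and Milgrom \cite{HM87}. Sannikov \cite{San} used the Agent's continuation value as a state variable. Cvitani\'c, Possama\"i and Touzi \cite{CPT} turned this idea into a general method by means of backward stochastic differential equations (BSDEs). Huang and Touzi \cite{HT} recently showed that, when both parties have exponential utility, the non-Markovian problem of the Principal reduces to one quadratic BSDE.

With several Principals, most results concern one period and risk-neutral Principals. Bernheim and Whinston \cite{BW} observed that a Principal can undo the offers of her rivals, so that in effect she chooses the total salary. Existence of a pure equilibrium is delicate, because her problem is not concave. Fraysse \cite{Fr} proved it for two outcomes. Martimort and Stole \cite{MS} obtained existence theorems for quasi-linear payoffs with some symmetry, through a self-generating maximisation over the total salary. Marku, Ocampo and Tondji \cite{MOT} used a pseudo-potential in a worst-case version of the game. In the linear-quadratic model, Holmstr\"om and Milgrom \cite{HM88} and Dixit \cite{Di} found that competition between risk-neutral Principals acts as if the Agent's risk aversion were multiplied by their number.

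The continuous-time game is due to Mastrolia and Ren \cite{MR}. For general utilities they give a verification theorem, which assumes that a coupled system of HJB equations has a smooth solution \cite[Theorem 4.7]{MR}. Their existence theorem \cite[Theorem 4.10]{MR} solves this system for risk-neutral Principals and Markovian data. It relies on first order conditions and on the invertibility of two maps built from them. The later papers \cite{HRY,BHM} study other games, in which the Agent works for one Principal at a time. We know of no general existence theorem for the game of \cite{MR} with risk-averse Principals.

In this paper Principal $i$ has constant absolute risk aversion $\gamma_i\ge0$, the data may depend on the whole path, and equilibria are in pure strategies. Under Assumptions \ref{ass:tech} and \ref{ass:pay} (growth conditions, a unique best effort, and a total payoff that is bounded up to a linear term), we prove the following.
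\begin{itemize}
\item The Nash equilibria correspond, up to constant transfers, to the solutions of a scalar backward inclusion whose generator comes from a static game (Theorem \ref{thm:char}). No form is imposed on the individual contract of a risk-averse Principal.
\item An equilibrium exists if the $\gamma_i$ are equal. It also exists for arbitrary $\gamma_i$ if best replies in the static game are unique (Theorem \ref{thm:exist}). Neither case uses the differentiability, invertibility or H\"older conditions of \cite{MR}.
\item Suppose that the $\gamma_i$ are not all equal and that there are at least two projects. In the stationary model with a non-constant linear total payoff, there is no equilibrium for an open and dense set of uniformly convex $C^2$ costs (Theorem \ref{thm:non}).
\end{itemize}
Thus, with at least two projects, \emph{an equilibrium exists for all data satisfying our assumptions if and only if the Principals have the same risk aversion}. Our framework is narrower than that of \cite{MR} in some technical respects, listed in Remark \ref{rem:scope}, and we make no claim about the smoothness of value functions.

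The idea of summing the Principals' equations into a scalar one comes from \cite{MR}. Without their invertibility conditions, the resulting generator is set-valued and non-convex, and need not have a continuous selection. Proposition \ref{prop:incl} solves such inclusions when some sets of static equilibria survive small perturbations. This hypothesis is modelled on Kinoshita's essential components \cite{Ki}. It is related to the conditions of Olech \cite{Ol} and Tolstonogov \cite{To} for ordinary differential inclusions, and to those of Ricceri \cite{Ri} for implicit equations. The proof uses nested partitions of unity, in the spirit of Antosiewicz and Cellina \cite{AC}, and the classical device of chattering. For equal risk aversions we check the hypothesis with a potential suggested by \cite{Di,MS}.

Section \ref{sec:model} describes the model and Section \ref{sec:agent} recalls the Agent's best response. Section \ref{sec:princ} contains the three theorems. Section \ref{sec:lq} solves the linear-quadratic model and compares it with the model in which the Principals merge.

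\paragraph{Notations.} We fix $T>0$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\Fc_T,\PP)$, with augmented filtration $\mathbb F=(\Fc_t)$. For processes, ``a.e.'' refers to $dt\otimes d\PP$, and ``measurable'' refers to the progressive $\sigma$-field completed for this measure. We take progressive versions when needed. The stochastic exponential is $\Ec$. The space $\HH$ consists of the measurable processes $Z$ such that $\E[\int_\tau^T|Z_t|^2dt\,|\,\Fc_\tau]$ is bounded uniformly over stopping times $\tau$. We set
\[
\Bc:=\Big\{y+\int_0^T\alpha_t\,dt+\int_0^T\beta_t\cdot dW_t:\ y\in\R,\ |\alpha|^{1/2}\in\HH,\ \beta\in\HH\Big\}.
\]
This class contains all bounded random variables.

We use the following standard facts \cite{Ka}. If $\kappa\in\HH$, then $\Ec(\int\kappa\cdot dW)_T$ is the density of a probability $\QQ^\kappa$, and $\HH$ does not change when $\PP$ is replaced by $\QQ^\kappa$. The $\QQ^\kappa$-Brownian motion $W^\kappa=W-\int\kappa\,dt$ has the representation property in $\mathbb F$. By the John--Nirenberg inequality, every element of $\Bc$ can be written as $v+\int_0^TQ_t\cdot dW_t^\kappa$ with $v\in\R$ and $Q\in\HH$.

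\section{The model with risk-averse Principals}\label{sec:model}

There are $N\ge2$ Principals and $d\ge1$ projects. The output is $X=X_0+\int_0^\cdot\Sigma_t\,dW_t$, where $\Sigma$ is progressive and bounded, with bounded inverse. We assume that $X$ generates $\mathbb F$. Efforts take values in a closed subset $A$ of a Euclidean space. The drift $b_t(a)\in\R^d$ and the cost $c_t(a)\in\R$ are progressive for each $a$ and continuous in $a$. We write
\[
\mu_t(a):=\Sigma_t^{-1}b_t(a),\qquad h_t(z):=\sup_{a\in A}\{z\cdot\mu_t(a)-c_t(a)\},\quad z\in\R^d.
\]

\begin{assumption}\label{ass:tech}
There are $C>0$ and $a_0\in A$ such that, for all $(t,\omega,a)$,
\[
|b_t(a)|\le C(1+|a|),\qquad c_t(a)\ge C^{-1}|a|^2-C,\qquad c_t(a_0)\le C.
\]
For all $(t,\omega,z)$, the supremum defining $h_t(z)$ is attained at a single point $\nu^\star_t(z)$.
\end{assumption}

Uniqueness of the maximiser is also assumed in \cite{MR}. Comparison with $a_0$ shows that $\nu_t^\star$ grows at most linearly. By Danskin's theorem, the convex function $h_t$ is $C^1$ with $\nabla h_t(z)=\mu_t(\nu_t^\star(z))$. Hence, for a constant $C_0$,
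\begin{equation}\label{eq:growth}
|h_t(0)|\le C_0,\qquad |\nu_t^\star(z)|+|\nabla h_t(z)|\le C_0(1+|z|).
\end{equation}

An admissible effort is an $A$-valued process $\nu\in\HH$. It induces the probability $\PP^\nu:=\QQ^{\mu(\nu)}$, with Brownian motion $W^\nu$, under which $X$ has drift $b_t(\nu_t)$. Principal $i$ pays a real $\Fc_T$-measurable amount $\xi^i$ at time $T$. The Agent has risk aversion $R>0$, and the {\bf Agent's problem} is
\[
U^A(\xi):=\sup_\nu\E^{\PP^\nu}\Big[-\exp\Big(-R\Big(\sum_{i=1}^N\xi^i-\int_0^Tc_t(\nu_t)\,dt\Big)\Big)\Big].
\]
He accepts the offers if $U^A(\xi)\ge-e^{-Rr_0}$, where $r_0\in\R$ is given.

Principal $i$ receives a gross payoff $\ell_i$ and has risk aversion $\gamma_i\ge0$.

\begin{assumption}\label{ass:pay}
Each $\ell_i$ belongs to $\Bc$, and $L:=\sum_i\ell_i=L_0+\int_0^T\lambda_t\cdot dW_t$ for a bounded random variable $L_0$ and a bounded measurable process $\lambda$.
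\end{assumption}

For example, each $\ell_i$ may be a linear function of $X_T$ plus a bounded measurable function of the path. Both assumptions are in force from now on. Following \cite{San,CPT,MR}, we put, for $y\in\R$ and $Z\in\HH$,
\[
Y_t^{y,Z}:=y+\int_0^tZ_r\cdot dW_r+\int_0^t\Big(\frac R2|Z_r|^2-h_r(Z_r)\Big)dr.
\]
Every bounded random variable is of the form $Y_T^{y,Z}$, by \cite{Ko}.

\begin{definition}[admissible contracts]
A profile $\xi=(\xi^1,\dots,\xi^N)$ is admissible if $\sum_i\xi^i=Y_T^{y,Z}$ for some $y\ge r_0$ and $Z\in\HH$, and if $\xi^i\in\Bc$ whenever $\gamma_i=0$.
\end{definition}

Proposition \ref{prop:agent} will show that $(y,Z)$ is unique, that the Agent accepts, and that his response induces $\PP^Z:=\QQ^{\nabla h(Z)}$. We write $\E^Z$ and $W^Z$ for the corresponding expectation and Brownian motion. The {\bf problem of Principal $i$} is to maximise her certainty equivalent
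\[
\Jc_i(\xi):=-\frac1{\gamma_i}\log\E^Z\big[e^{-\gamma_i(\ell_i-\xi^i)}\big]\quad\text{if }\gamma_i>0,
\qquad \Jc_i(\xi):=\E^Z[\ell_i-\xi^i]\quad\text{if }\gamma_i=0.
\]

\begin{definition}[Nash equilibrium]
An admissible profile $\xi$ is a Nash equilibrium if, for each $i$, $\Jc_i(\xi)$ is finite and $\Jc_i(\xi')\le\Jc_i(\xi)$ for every admissible $\xi'$ that differs from $\xi$ only in its $i$th component.
\end{definition}

\begin{remark}\label{rem:scope}
The class of total salaries is the one used in \cite{MR}. Unlike that paper, we do not let $b$ and $c$ grow linearly in the state, we require the cost to grow at least quadratically when $A$ is unbounded, and we take efforts in $\HH$. We also restrict the Principals to exponential or linear utilities. For $\gamma_i>0$, a discount factor $e^{-\int_0^Tk_tdt}$ with $k$ bounded is covered by adding $\gamma_i^{-1}\int_0^Tk_t\,dt$ to $\ell_i$.
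\end{remark}

\section{The best response of the Agent}\label{sec:agent}

We start with a classical linearisation argument.

\begin{lemma}\label{lem:lin}
Let $dU_t=\alpha_t\,dt+\beta_t\cdot dW_t$, with $\beta\in\HH$ and $|\alpha|\le k|\beta|$ for some $k\in\HH$. If $U_T$ is constant, then $\beta=0$ a.e.
\end{lemma}

\begin{proof}
Write $\alpha=-\kappa\cdot\beta$ with $|\kappa|\le |k|$. Then $U$ is a square integrable $\QQ^\kappa$-martingale with a constant terminal value.
\end{proof}

The next statement is \cite[Proposition 3.4]{MR}, adapted to our setting.

\begin{proposition}\label{prop:agent}
If $\sum_i\xi^i=Y_T^{y,Z}$ with $Z\in\HH$, then $(y,Z)$ is unique, $U^A(\xi)=-e^{-Ry}$, and $\nu^\star(Z)$ is the only optimal effort.
\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{eq:growth} and Lemma \ref{lem:lin}, applied to $Y^{y,Z}-Y^{y',Z'}$. The utility of an admissible effort $\nu$ equals
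\[
-e^{-Ry}\,\E^{\PP^\nu}\Big[\Ec\Big(-R\int Z\cdot dW^\nu\Big)_T\exp\Big(R\int_0^T\big(h_t(Z_t)-Z_t\cdot\mu_t(\nu_t)+c_t(\nu_t)\big)dt\Big)\Big].
\]
The stochastic exponential has mean one. The last integrand is non-negative, and it vanishes exactly when $\nu_t=\nu_t^\star(Z_t)$. This effort is admissible by \eqref{eq:growth}.
\end{proof}

\section{Solving the game between the Principals}\label{sec:princ}

We first reduce the game to a static game played at each instant, coupled with one backward equation. We then solve that equation in two cases, and finally show that it can have no solution.

\subsection{Equilibrium conditions}

Let $\Kc$ be the set of convex $C^1$ functions on $\R^d$, with the topology of locally uniform convergence of functions and gradients. It is a separable metric space, and $(h_t)$ is a measurable $\Kc$-valued process. For $h\in\Kc$, $\gamma\ge0$ and $p,z\in\R^d$, define
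\[
H_\gamma(h;p,z):=h(z)+(p-z)\cdot\nabla h(z)-\frac R2|z|^2-\frac\gamma2|p-z|^2,\qquad B_\gamma(h,p):=\argmax_{z}H_\gamma(h;p,z).
\]
Here $p$ is the exposure to the noise that a Principal and the Agent hold together, and $z$ is the part that she leaves to him. Given a total exposure $\zeta\in\R^d$, the set of \emph{static equilibria} is
\[
\Nc(h,\zeta):=\Big\{(z,q)\in\R^d\times(\R^d)^N:\ z+\sum_iq^i=\zeta,\quad z\in B_{\gamma_i}(h,z+q^i)\ \text{for all }i\Big\}.
\]
The total surplus of $(z,q)$ is
\[
f(h;z,q):=h(z)-\frac R2|z|^2+\sum_i\Big(q^i\cdot\nabla h(z)-\frac{\gamma_i}2|q^i|^2\Big).
\]
We call $q$ \emph{symmetric} if $q^i=q^j$ whenever $\gamma_i=\gamma_j$. We denote by $\Nc^s(h,\zeta)$ the set of static equilibria with symmetric $q$.

\begin{lemma}\label{lem:static}
{\rm(i)} The map $B_\gamma$ has non-empty values and a closed graph. Every $z\in B_\gamma(h,p)$ satisfies
\begin{equation}\label{eq:ball}
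R\,z\cdot(p-z)\ge\gamma|p-z|^2,\qquad\text{and hence}\quad |z|\le|p|.
\end{equation}
{\rm(ii)} Suppose that $z+\sum_iq^i=\zeta$ and $Rz\cdot q^i\ge\gamma_i|q^i|^2$ for all $i$, as is the case on $\Nc(h,\zeta)$. Then $|z|\le|\zeta|$ and $\gamma_i|q^i|\le R|z|$. If $q$ is symmetric, then $|q|\le C_1|\zeta|$, where $C_1$ depends only on $R,\gamma_1,\dots,\gamma_N$.

{\rm(iii)} The map $\Nc^s$ has a closed graph, and the set $\{(h,\zeta):\Nc(h,\zeta)\ne\emptyset\}$ is closed.
\end{lemma}

\begin{proof}
(i) The function $H_\gamma$ is jointly continuous, and $H_\gamma(h;p,z)\le h(p)-\frac R2|z|^2$ by convexity. This gives the first claim. Let $z\in B_\gamma(h,p)$, $q=p-z$ and $z_\eps=z+\eps q$ with $0<\eps<1$. Convexity gives $h(z_\eps)\ge h(z)+\eps q\cdot\nabla h(z)$ and $q\cdot\nabla h(z_\eps)\ge q\cdot\nabla h(z)$. Therefore
\[
h(z_\eps)+(p-z_\eps)\cdot\nabla h(z_\eps)\ge h(z)+q\cdot\nabla h(z).
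\]
Optimality of $z$ then forces $R|z_\eps|^2+\gamma(1-\eps)^2|q|^2\ge R|z|^2+\gamma|q|^2$. The terms of order $\eps$ give \eqref{eq:ball}.

(ii) We have $z\cdot\zeta=|z|^2+\sum_iz\cdot q^i\ge|z|^2$, and the first two bounds follow from the Cauchy--Schwarz inequality. If $q$ is symmetric, the common exposure of the risk-neutral Principals is determined by $\zeta$, $z$ and the other $q^j$.

(iii) The graph is closed by (i). The difference $H_\gamma(h;p,z)-H_\gamma(h;p,z')$ is affine in $p$, so the set $\{p:z\in B_\gamma(h,p)\}$ is convex. Averaging the $q^i$ over Principals with the same risk aversion therefore maps $\Nc$ into $\Nc^s$. Thus $\Nc$ and $\Nc^s$ are non-empty on the same set, which is closed by the bounds in (ii).
\end{proof}

By (ii) and \eqref{eq:growth}, there is a constant $C_2$ such that
\begin{equation}\label{eq:fgrowth}
|f(h_t;z,q)|\le C_2(1+|\zeta|^2)\qquad\text{for all }(z,q)\in\Nc(h_t,\zeta).
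\end{equation}
The \emph{aggregated inclusion} is the problem of finding a real adapted process $V$ and $Z,Q^1,\dots,Q^N\in\HH$ such that, with $\zeta:=Z+\sum_iQ^i$,
\begin{equation}\label{eq:incl}
V_t=L+\int_t^Tf(h_r;Z_r,Q_r)\,dr-\int_t^T\zeta_r\cdot dW_r,\qquad (Z_t,Q_t)\in\Nc(h_t,\zeta_t)\quad\text{a.e.}
\end{equation}

\begin{theorem}[Characterisation]\label{thm:char}
A profile $\xi$ is a Nash equilibrium if and only if there are a solution $(V,Z,Q)$ of \eqref{eq:incl} and constants $v^i$ with $\sum_iv^i=V_0-r_0$ such that, for all $i$,
\begin{equation}\label{eq:contract}
\ell_i-\xi^i=v^i+\int_0^TQ_t^i\cdot dW_t+\int_0^T\Big(\frac{\gamma_i}2|Q_t^i|^2-Q_t^i\cdot\nabla h_t(Z_t)\Big)dt.
\end{equation}
In that case $\sum_i\xi^i=Y_T^{r_0,Z}$ and $\Jc_i(\xi)=v^i$.
\end{theorem}

\begin{proof}
\emph{Step 1: deviations.} Let $\xi$ be admissible with $\sum_j\xi^j=Y_T^{r_0,Z}$. As in \cite{BW}, a deviation of Principal $i$ amounts to the choice of a new total salary $Y_T^{y',Z'}$, with $y'\ge r_0$ and $Z'\in\HH$. Every such choice is admissible, because it changes $\xi^i$ by an element of $\Bc$. Suppose that \eqref{eq:contract} holds with $\int_0^T|Q_t^i|^2dt<\infty$ a.s., and put
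\[
p:=Z+Q^i,\qquad Q':=p-Z',\qquad\Delta_t:=H_{\gamma_i}(h_t;p_t,Z_t')-H_{\gamma_i}(h_t;p_t,Z_t).
\]
Her new net payoff is $\pi':=\ell_i-\xi^i+Y_T^{r_0,Z}-Y_T^{y',Z'}$. Substituting $dW=dW^{Z'}+\nabla h(Z')dt$, we find
\begin{equation}\label{eq:dev}
\pi'=v^i+r_0-y'+\int_0^TQ'_t\cdot dW_t^{Z'}+\frac{\gamma_i}2\int_0^T|Q'_t|^2dt+\int_0^T\Delta_t\,dt.
\end{equation}
For $\gamma_i>0$ this reads
\begin{equation}\label{eq:devexp}
e^{-\gamma_i\pi'}=e^{-\gamma_i(v^i+r_0-y')}\,\Ec\Big(-\gamma_i\int Q'\cdot dW^{Z'}\Big)_T\,e^{-\gamma_i\int_0^T\Delta_tdt}.
\end{equation}

\emph{Step 2: sufficiency.} Formula \eqref{eq:contract} gives $\xi^i\in\Bc$. Summing it over $i$ and using \eqref{eq:incl} gives $\sum_i\xi^i=Y_T^{r_0,Z}$, so $\xi$ is admissible. For any deviation we have $\Delta\le0$ and $Q'\in\HH$. The stochastic integral in \eqref{eq:dev} and the stochastic exponential in \eqref{eq:devexp} are then $\PP^{Z'}$-martingales. The deviation therefore yields at most $v^i$, and $(y',Z')=(r_0,Z)$ yields exactly $v^i$.

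\emph{Step 3: necessity.} Let $\xi$ be an equilibrium with total salary $Y_T^{y,Z}$. Then $y=r_0$, since otherwise a Principal could lower her payment by a constant. Put $v^i:=\Jc_i(\xi)$. If $\gamma_i=0$, then $\ell_i-\xi^i\in\Bc$, and its representation under $\PP^Z$ gives \eqref{eq:contract} with $Q^i\in\HH$. If $\gamma_i>0$, the positive martingale $\E^Z[e^{-\gamma_i(\ell_i-\xi^i)}|\Fc_t]$ can be written as $e^{-\gamma_iv^i}\Ec(-\gamma_i\int Q^i\cdot dW^Z)_t$. This gives \eqref{eq:contract} with $\int_0^T|Q_t^i|^2dt<\infty$ a.s.

Suppose that $Z\notin B_{\gamma_i}(h,Z+Q^i)$ on a set of positive measure. By continuity, there is a point $z'$ with rational coordinates such that the set
\[
G:=\{H_{\gamma_i}(h;Z+Q^i,z')>H_{\gamma_i}(h;Z+Q^i,Z)\}
\]
has positive measure. Take $y'=r_0$ and $Z'=z'\mathbf 1_G+Z\mathbf 1_{G^c}\in\HH$. Then $\Delta\ge0$, with strict inequality on $G$. If $\gamma_i=0$, \eqref{eq:dev} gives $\E^{Z'}[\pi']>v^i$. If $\gamma_i>0$, \eqref{eq:devexp} gives $\E^{Z'}[e^{-\gamma_i\pi'}]<e^{-\gamma_iv^i}$, because a stochastic exponential has mean at most one. Both contradict equilibrium.

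Hence $(Z,Q)\in\Nc(h,\zeta)$ a.e. For $\gamma_i>0$, Lemma \ref{lem:static} gives $|Q^i|\le R|Z|/\gamma_i$, so $Q^i\in\HH$. Adding $Y_T^{r_0,Z}$ to the sum of the identities \eqref{eq:contract} gives \eqref{eq:incl}, with $V_0=r_0+\sum_iv^i$.
\end{proof}

\begin{remark}
Mastrolia and Ren require each contract to have a semimartingale form, and they ask what happens if only the total salary is constrained \cite[Remark 4.1]{MR}. When all $\gamma_i$ are positive, nothing changes. Every equilibrium lies in $\Bc^N$ by \eqref{eq:contract}, and every admissible deviation from a profile in $\Bc^N$ stays in $\Bc^N$.
\end{remark}

In a stationary linear model, path-dependent contracts cannot make up for the absence of a static equilibrium.

\begin{corollary}\label{cor:linear}
Suppose that $h_t=h$ does not depend on $(t,\omega)$, and that $L-\lambda\cdot W_T$ is constant for some $\lambda\in\R^d$. Then a Nash equilibrium exists if and only if $\Nc(h,\lambda)\ne\emptyset$.
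\end{corollary}

\begin{proof}
A point of $\Nc(h,\lambda)$ gives a solution of \eqref{eq:incl} with constant $(Z,Q)$. Suppose now that $\Nc(h,\lambda)=\emptyset$ and that \eqref{eq:incl} has a solution. By Lemma \ref{lem:static}(iii), $|\zeta-\lambda|\ge\eps$ a.e.\ for some $\eps>0$. By \eqref{eq:fgrowth}, the drift of $V-\lambda\cdot W$ is then bounded by a constant times $|\zeta-\lambda|^2$. Lemma \ref{lem:lin} gives $\zeta=\lambda$ a.e., a contradiction.
\end{proof}

\subsection{Backward inclusions without convexity}

We now solve inclusions such as \eqref{eq:incl} in an abstract setting. Let $\Theta$ be a separable metric space, and give $E:=\Theta\times\R^d$ the sum metric. Its points are written $e=(\theta,\zeta)$. Let $\Mc$ be a set-valued map from $E$ to $\R^m$ with a closed graph, and let $g:E\times\R^m\to\R$ be continuous. We assume that, for some $C>0$,
\begin{equation}\label{eq:abs}
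|x|\le C(1+|\zeta|),\qquad |g(e,x)|\le w(\zeta):=C(1+|\zeta|^2)\qquad\text{for all }x\in\Mc(e).
\end{equation}

\begin{definition}
The map $\Mc$ is \emph{persistent} if there is, for each $e$, a non-empty family $\Sc(e)$ of non-empty compact subsets of $\Mc(e)$ with the following properties.
\begin{itemize}
\item[\rm(P1)] If $S\in\Sc(e)$ and $O\supset S$ is open, then for all $e'$ near $e$ some $S'\in\Sc(e')$ lies in $O$.
\item[\rm(P2)] If $S\in\Sc(e)$ is a disjoint union of two non-empty compact sets, one of them belongs to $\Sc(e)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:incl}
Let $\Mc$ be persistent, let $(\theta_t)$ be a measurable $\Theta$-valued process, and let $L_0$ be bounded and $\Fc_T$-measurable. There are a bounded adapted process $V$ and processes $\zeta,x\in\HH$ such that
\[
V_t=L_0+\int_t^Tg(\theta_r,\zeta_r,x_r)\,dr-\int_t^T\zeta_r\cdot dW_r,\qquad x_t\in\Mc(\theta_t,\zeta_t)\quad\text{a.e.}
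\]
\end{proposition}

\begin{remark}
We first solve a relaxed problem, whose drift is an average of permitted values. We then replace the average by rapid switching between two of its terms. This moves the terminal value slightly, and we repair the error by solving a new relaxed problem in a thin tube around the old solution. Since $\zeta$ barely moves, persistence keeps the chosen terms available outside a set of small measure. The construction is then repeated at finer and finer scales.
\end{remark}

Call $(V,\zeta,u)$ a \emph{triple} if $V$ is adapted and bounded, $\zeta\in L^2(dt\otimes d\PP)$, $|u|\le2$ and
\[
dV_t=\zeta_t\cdot dW_t-w(\zeta_t)u_t\,dt.
\]
By It\^o's formula, the drift of $\exp(8C(\pm V_t+2Ct))$ is at least $16C^2|\zeta_t|^2$ times this process. It follows that $\zeta\in\HH$, and that
\begin{equation}\label{eq:apriori}
\|V\|_\infty\ \text{and}\ \|\zeta\|_{L^2}\ \text{are bounded in terms of }C,\ T\text{ and }\|V_T\|_\infty.
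\end{equation}
We shall twice pass to the limit in the following way. Let $(V^k,\zeta^k,u^k)$ be triples with terminal value $L_0$, such that $V^k\to V$ pointwise and $\zeta^k\to\zeta$ in $L^2$. Let $u$ be a weak$^*$ limit point of $(u^k)$ in $L^\infty$. Since $w(\zeta^k)\to w(\zeta)$ in $L^1$, $(V,\zeta,u)$ is a triple, for a continuous version of $V$. By Mazur's lemma,
\begin{equation}\label{eq:mazur}
\liminf_ku^k\le u\le\limsup_ku^k\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:convex}
Let $\Psi_t(v,\zeta)=[\psi^-_t(v,\zeta),\psi^+_t(v,\zeta)]$ be non-empty subintervals of $[-2,2]$ with jointly measurable endpoints. Assume that $\psi^-$ is lower semicontinuous and $\psi^+$ is upper semicontinuous in $(v,\zeta)$.

{\rm(i)} There is a triple with $V_T=L_0$ and $u\in\Psi(V,\zeta)$ a.e.

{\rm(ii)} Suppose that $\Psi$ does not depend on $v$. Let $\delta>0$, and let $(\tilde V,\tilde\zeta,\tilde u)$ be a triple with $\tilde u\in\Psi(\tilde\zeta)$ a.e.\ and $|\tilde V_T-L_0|\le\delta$. Then the triple in {\rm(i)} can be chosen with $|V-\tilde V|\le\delta$.
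\end{lemma}

\begin{proof}
(i) Put $\psi^k_t(v,\zeta):=\sup_{v',\zeta'}\{\psi^+_t(v',\zeta')-k|v-v'|-k|\zeta-\zeta'|\}$. These functions are measurable by the projection theorem. They are continuous in $(v,\zeta)$, take values in $[-2,2]$, and decrease to $\psi^+$.

We use the following result \cite[Theorem 2.3]{Ko}; see also \cite{LSM}. A scalar BSDE with bounded terminal value, whose generator is continuous in $(v,\zeta)$ and bounded by a constant times $1+|\zeta|^2$, has a maximal bounded solution, and this solution is non-decreasing in the generator. For the generators $w\psi^k$ we obtain triples $(V^k,\zeta^k,u^k)$ with $u^k=\psi^k(V^k,\zeta^k)$. The $V^k$ decrease to a bounded process $V$.

Strong convergence of $\zeta^k$ follows from Kobylanski's argument, which we recall. By \eqref{eq:apriori} we may assume that $\zeta^k$ converges weakly in $L^2$ to some $\zeta$. There is a constant $K>0$ such that, for $k\le l$,
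\[
|w(\zeta^k)u^k-w(\zeta^l)u^l|\le K\big(1+|\zeta^k-\zeta^l|^2+|\zeta^k-\zeta|^2+|\zeta|^2\big).
\]
The function $\varphi(x)=(e^{4Kx}-4Kx-1)/(8K^2)$ satisfies $\frac12\varphi''=1+2K\varphi'$, and $\varphi'\ge0$ on $\R_+$. It\^o's formula for $\varphi(V^k-V^l)$ gives
\[
\E\int_0^T\big(1+K\varphi'(V^k-V^l)\big)|\zeta^k-\zeta^l|^2dt\le K\,\E\int_0^T\varphi'(V^k-V^l)\big(1+|\zeta^k-\zeta|^2+|\zeta|^2\big)dt.
\]
Let $l\to\infty$ and use weak lower semicontinuity on the left. After cancellation,
\[
\E\int_0^T|\zeta^k-\zeta|^2dt\le K\,\E\int_0^T\varphi'(V^k-V)(1+|\zeta|^2)\,dt\longrightarrow0.
\]
Along a subsequence, $\zeta^k\to\zeta$ a.e. Then $\limsup_ku^k\le\psi^j(V,\zeta)$ for every $j$. Also $u^k\ge\psi^-(V^k,\zeta^k)$, so $\liminf_ku^k\ge\psi^-(V,\zeta)$. We conclude by \eqref{eq:mazur}.

(ii) Write $\Delta=v-\tilde V_t$, and apply (i) to the intervals
\[
\{2\}\ \text{if }\Delta<-\delta,\quad[\psi^-,2]\ \text{if }\Delta=-\delta,\quad\Psi\ \text{if }|\Delta|<\delta,\quad[-2,\psi^+]\ \text{if }\Delta=\delta,\quad\{-2\}\ \text{if }\Delta>\delta.
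\]
Their endpoints have the required semicontinuity. Let $(V,\zeta,u)$ be the resulting triple, and now put $\Delta=V-\tilde V$. On $\{\Delta>\delta\}$ the drift of $\Delta$ is
\[
w(\tilde\zeta)\tilde u+2w(\zeta)\ge2\big(w(\zeta)-w(\tilde\zeta)\big)=-\kappa\cdot(\zeta-\tilde\zeta),\qquad\kappa:=-2C(\zeta+\tilde\zeta)\in\HH.
\]
By Tanaka's formula, $(\Delta-\delta)^+$ is a bounded $\QQ^\kappa$-submartingale. It vanishes at $T$, so $\Delta\le\delta$. In the same way, $\Delta\ge-\delta$.

It remains to check that $u\in\Psi(\zeta)$ on $\{|\Delta|=\delta\}$. Tanaka's formula for the non-negative process $\delta-\Delta$ shows that $\int\mathbf 1_{\{\Delta=\delta\}}d\Delta$ is non-increasing. Hence, a.e.\ on $\{\Delta=\delta\}$, we have $\zeta=\tilde\zeta$ and $u\ge\tilde u\ge\psi^-(\zeta)$. On this set $u\le\psi^+(\zeta)$ by construction. The set $\{\Delta=-\delta\}$ is treated symmetrically.
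\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:incl}]
Put $\hat g(e,x):=g(e,x)/w(\zeta)$ and
\[
F:=\{(e,\hat g(e,x)):e\in E,\ x\in\Mc(e)\}\subset E\times[-1,1].
\]
This set is closed, by \eqref{eq:abs} and the closed graph of $\Mc$. It suffices to find a triple with $V_T=L_0$ and $(\theta,\zeta,u)\in F$ a.e. The measurable selection theorem then provides $x$, and $x\in\HH$ by \eqref{eq:abs}.

\emph{Step 1: a tree of open sets.} A \emph{node} $s$ is a finite sequence $J_1\supset\dots\supset J_n$ of non-empty open subintervals of $(-2,2)$ with rational endpoints. We write $|s|=n$ and $J_s=J_n$. The \emph{children} of $s$ are its extensions by one term. The root $o$ is the empty sequence, with $J_o=(-2,2)$ and $O_o=E$. For a child $s'$ of $s$, let $O_{s'}$ be the set of $e\in O_s$ such that
\begin{equation}\label{eq:node}
\hat g(e,S)\subset J_{s'}\ \text{ for some }S\in\Sc(e),\qquad\text{and}\qquad\max_{u\in\overline{J}_{s'}}\dist\big((e,u),F\big)<\frac1{|s'|}.
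\end{equation}
These sets are open, by (P1) and the continuity of $\hat g$.

We claim that $O_s$ is the union of the sets $O_{s'}$ over the children $s'$ of $s$. Let $e\in O_s$, choose $S\in\Sc(e)$ with $\hat g(e,S)\subset J_s$, and put $\eps=1/(3|s|+3)$. If the compact set $\hat g(e,S)$ has a gap of length at least $\eps$, this gap splits $S$ into two compact sets. By (P2) we can replace $S$ by one of them, which lowers the diameter of $\hat g(e,S)$ by at least $\eps$. After finitely many such replacements, no gap of that length remains. Take a rational interval $J'\subset J_s$ that contains the convex hull of $\hat g(e,S)$ and lies within $\eps$ of it. The child defined by $J'$ satisfies \eqref{eq:node}, which proves the claim.

\emph{Step 2: relaxed drifts.} Let $\rho_s(e):=\min\{1,\dist(e,E\setminus O_s)\}$. Enumerate the children of $s$ as $s_1,s_2,\dots$, and put $\chi_{s_j}:=2^{-j}\rho_{s_j}/\sum_l2^{-l}\rho_{s_l}$ on $O_s$. These weights are continuous, and their series converges locally uniformly to one. Define functions on $O_s$ by
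\[
\phi^-_{s,0}:=\inf J_s,\qquad\phi^+_{s,0}:=\sup J_s,\qquad\phi^\pm_{s,k+1}:=\sum_j\chi_{s_j}\phi^\pm_{s_j,k},
\]
where terms of weight zero are omitted. By induction on $k$, they are continuous and $\phi^-_{s,k}\le\phi^-_{s,k+1}\le\phi^+_{s,k+1}\le\phi^+_{s,k}$. Their limits $\phi_s^-$ and $\phi_s^+$ are respectively lower and upper semicontinuous, and
\[
\Phi_s:=[\phi_s^-,\phi_s^+]\subset\overline J_s,\qquad\phi_s^\pm=\sum_j\chi_{s_j}\phi^\pm_{s_j}.
\]
We say that a pair of nodes $(s^-,s^+)$ \emph{brackets} $(e,u)$ if $e\in O_{s^-}\cap O_{s^+}$ and $\phi^-_{s^-}(e)\le u\le\phi^+_{s^+}(e)$. By the last identity, if $e\in O_s$ and $u\in\Phi_s(e)$, then some pair of children of $s$ brackets $(e,u)$.

\emph{Step 3: refinement.} We construct triples $(V^n,\zeta^n,u^n)$ with $V^n_T=L_0$, node-valued measurable processes $\sigma^n$, and measurable sets $G_n$. With $e^n:=(\theta,\zeta^n)$, they will satisfy:
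\begin{itemize}
\item[(a)] $(e^n,u^n)$ is bracketed a.e.;
\item[(b)] on $G_n$, we have $e^n\in O_{\sigma^n}$ and $u^n\in\Phi_{\sigma^n}(e^n)$;
\item[(c)] on $G_n$, $\sigma^{n+1}$ is a child of $\sigma^n$;
\item[(d)] $\|V^{n+1}-V^n\|_\infty$, $\|\zeta^{n+1}-\zeta^n\|_{L^2}$ and the measure of $G_{n+1}^c$ are at most $2^{-n}$.
\end{itemize}
For $n=0$, apply Lemma \ref{lem:convex}(i) to $\Phi_o(\theta_t,\cdot)$, and take $\sigma^0=o$ and $G_0=[0,T]\times\Omega$.

Suppose that stage $n$ is built. Choose a pair $(s^-_t,s^+_t)$ that brackets $(e^n_t,u^n_t)$ and that, on $G_n$, consists of children of $\sigma^n_t$. There are countably many pairs, so the choice can be made measurably. Put
\[
\varrho:=\tfrac12\min\{\rho_{s^-}(e^n),\rho_{s^+}(e^n)\}>0.
\]
Fix $\delta>0$. We define $(\sigma^{n+1},\tilde u)$ and $I_t:=\int_0^tw(\zeta^n_r)(\tilde u_r-u^n_r)\,dr$ by switching. We use $(s^+,\phi^+_{s^+}(e^n))$ until $I$ reaches $\delta$, then $(s^-,\phi^-_{s^-}(e^n))$ until $I$ reaches $-\delta$, and so on. Since $\int_0^Tw(\zeta^n)dt<\infty$, there are a.s.\ finitely many switches, and $|I|\le\delta$. Thus $(V^n-I,\zeta^n,\tilde u)$ is a triple whose terminal value is within $\delta$ of $L_0$. Define
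\[
\Psi_t(\zeta):=\begin{cases}\Phi_{\sigma_t^{n+1}}(\theta_t,\zeta)&\text{if }|\zeta-\zeta_t^n|<\varrho_t,\\ \Phi_o(\theta_t,\zeta)&\text{if }|\zeta-\zeta_t^n|>\varrho_t,\\ \text{the convex hull of these two intervals}&\text{if }|\zeta-\zeta_t^n|=\varrho_t.\end{cases}
\]
This map satisfies the hypotheses of Lemma \ref{lem:convex}, and $\tilde u\in\Psi(\zeta^n)$. Part (ii) of the lemma gives a triple $(V^{n+1},\zeta^{n+1},u^{n+1})$ with terminal value $L_0$, such that $u^{n+1}\in\Psi(\zeta^{n+1})$ and $|V^{n+1}-V^n|\le2\delta$.

Let $G_{n+1}:=\{|\zeta^{n+1}-\zeta^n|<\varrho\}$. Then (c) holds at stage $n$ and (b) holds at stage $n+1$. So does (a), with nodes taken from $\{\sigma^{n+1},o\}$. It\^o's formula for $(V^{n+1}-V^n)^2$ and \eqref{eq:apriori} give $\|\zeta^{n+1}-\zeta^n\|_{L^2}^2\le K'\delta$, with $K'$ independent of $\delta$. Since $\varrho$ does not depend on $\delta$ either, (d) holds when $\delta$ is small enough.

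\emph{Step 4: the limit.} By (d), $V^n\to V$ uniformly, and $\zeta^n\to\zeta$ in $L^2$ and a.e. With a weak$^*$ limit point $u$ of $(u^n)$, we obtain a triple $(V,\zeta,u)$. By the Borel--Cantelli lemma, almost every $(t,\omega)$ lies in $G_n$ for all large $n$. At such a point, (b) and (c) show that $|\sigma^n|\to\infty$, and that the intervals $\overline J_{\sigma^n}$ eventually decrease and contain $u^n$. By \eqref{eq:mazur}, they contain $u$ for all large $n$. Now \eqref{eq:node} gives $\dist((e^n,u),F)\to0$. Since $F$ is closed, $(\theta,\zeta,u)\in F$ a.e.
\end{proof}

\subsection{Existence for equal risk aversions or unique best replies}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumptions \ref{ass:tech} and \ref{ass:pay} hold. A Nash equilibrium exists in each of the following cases:
\begin{itemize}
\item[\rm(A)] $\gamma_1=\dots=\gamma_N$;
\item[\rm(B)] the $\gamma_i\ge0$ are arbitrary, and $B_{\gamma_i}(h_t,p)$ is a single point for all $(i,t,\omega,p)$.
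\end{itemize}
\end{theorem}

\begin{remark}
Condition (B) concerns each Principal separately, and it does not require the static equilibrium to be unique. It holds for quadratic costs and linear drift (Section \ref{sec:lq}). It also holds if $\Sigma$ is diagonal, $A=\R^d$, $b(a)=a$ and $c(a)=\sum_k|a_k|^{m_k}/m_k$ with $m_k\ge2$. Indeed, $H_\gamma$ then separates by coordinates. In each coordinate, for $z\neq0$,
\[
\partial_zH_\gamma=(h''(z)+\gamma)\Big(p-z-\frac{Rz}{h''(z)+\gamma}\Big).
\]
The last factor is strictly decreasing, because $h''$ is positive and non-increasing in $|z|$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $\Kc'\subset\Kc$ be the set of values taken by the process $(h_t)$. We show below that $\Nc^s$ is persistent on $\Kc'\times\R^d$. Granting this, take
\[
\Theta=\Kc'\times\{l\in\R^d:|l|\le\|\lambda\|_\infty\},\qquad\Mc((h,l),\zeta)=\Nc^s(h,\zeta+l),\qquad g=f,\qquad\theta_t=(h_t,\lambda_t).
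\]
By Lemma \ref{lem:static} and \eqref{eq:fgrowth}, Proposition \ref{prop:incl} applies. Adding $\int_0^\cdot\lambda\cdot dW$ to its solution gives a solution of \eqref{eq:incl}, and Theorem \ref{thm:char} gives an equilibrium.

\emph{Case (A).} Let $\gamma$ be the common risk aversion, and fix $e=(h,\zeta)$. A symmetric profile is determined by $z$ through $q^i=(\zeta-z)/N$, so we work with sets of values of $z$. Put $\tilde h:=h+\frac\gamma2|\cdot|^2$, and let $\tau_{z'}(p):=\tilde h(z')+(p-z')\cdot\nabla\tilde h(z')$ be its tangent plane at $z'$. Then
\[
H_\gamma(h;p,z')=\tau_{z'}(p)-\frac R2|z'|^2-\frac\gamma2|p|^2.
\]
Define
\[
\Pi(z'):=\tau_{z'}(\zeta)-\frac{NR}2|z'|^2,\qquad D(z,z'):=\tilde h(z)-\tau_{z'}(z)\ge0.
\]
For $p=z+q^i=\frac1N\zeta+\frac{N-1}Nz$, the fact that $\tau_{z'}$ is affine gives
\begin{equation}\label{eq:pot}
N\big(H_\gamma(h;p,z')-H_\gamma(h;p,z)\big)=\Pi(z')-\Pi(z)-(N-1)D(z,z').
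\end{equation}
Let $\Sc(e)$ consist of the sets $S$ for which there is a non-empty bounded open set $O$ such that
\begin{equation}\label{eq:stable}
S=\argmax_{\overline O}\Pi\subset O,\qquad\Pi(z')-(N-1)D(z,z')<\Pi(z)\quad\text{for all }z\in S,\ z'\notin O.
\end{equation}
By \eqref{eq:pot}, every point of such a set is a static equilibrium. We have
\begin{equation}\label{eq:coercive}
\Pi(z')\le\tilde h(\zeta)-\frac{NR}2|z'|^2,
\end{equation}
so the set of global maximisers of $\Pi$ is non-empty and compact. It belongs to $\Sc(e)$.

To check (P1), let $S$ and $O$ satisfy \eqref{eq:stable}, let $e_n\to e$, and put $S_n:=\argmax_{\overline O}\Pi_n$, where $\Pi_n$ corresponds to $e_n$. Since $\Pi_n\to\Pi$ locally uniformly, $S_n$ eventually lies in any given neighbourhood of $S$, and in particular in $O$. Suppose that the strict inequality in \eqref{eq:stable} fails for infinitely many $n$, at points $z_n\in S_n$ and $z_n'\notin O$. By \eqref{eq:coercive}, $(z_n')$ is bounded. A limit point of $(z_n,z_n')$ then violates \eqref{eq:stable} at $e$. Hence $S_n\in\Sc(e_n)$ for large $n$.

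To check (P2), we first show that $D(z,z')>0$ for distinct $z,z'\in S$. Otherwise the affine minorant $\tau_{z'}$ touches $\tilde h$ at $z$ and at $z'$, so it is the tangent plane at every point of the segment between them. Then $\Pi$ is strictly concave on this segment and takes equal values at its ends. This is impossible, since $z$ is a local maximiser.

Now let $S$ be a disjoint union of non-empty compact sets $S_1$ and $S_2$. Choose an open set $O_1\supset S_1$ with $\overline O_1\subset O\setminus S_2$, so that $S_1=\argmax_{\overline O_1}\Pi$. Let $z\in S_1$ and $z'\notin O_1$. The strict inequality in \eqref{eq:stable} holds by assumption if $z'\notin O$. It holds because $\Pi(z')<\Pi(z)$ if $z'\in O\setminus S$, and because $D(z,z')>0$ if $z'\in S_2$. Thus $S_1\in\Sc(e)$.

\emph{Case (B).} By Lemma \ref{lem:static}(i), each $B_{\gamma_i}$ is a continuous function on $\Kc'\times\R^d$. Let $\Lambda$ be the vector space of symmetric $q$. For $e=(h,\zeta)$ and $q\in\Lambda$, put
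\[
z:=\zeta-\sum_jq^j,\qquad p^i:=z+q^i,\qquad\Xi_e(q):=\big(B_{\gamma_i}(h,p^i)-z\big)_{1\le i\le N}\in\Lambda.
\]
The map $\Xi$ is jointly continuous, and the zeros of $\Xi_e$ parametrise $\Nc^s(e)$.

Suppose that $(1-r)\Xi_e(q)+rq=0$ for some $r\in[0,1]$. Then $z=(1-r)B_{\gamma_i}(h,p^i)+rp^i$ for each $i$. For fixed $p$, the points satisfying \eqref{eq:ball} form a convex set that contains $p$. Hence $Rz\cdot q^i\ge\gamma_i|q^i|^2$, and Lemma \ref{lem:static}(ii) gives $|q|\le C_1|\zeta|$. By homotopy invariance, $\Xi_e$ has Brouwer degree one on large balls.

Let $\Sc(e)$ consist of the sets $\Xi_e^{-1}(0)\cap O$, where $O\subset\Lambda$ is bounded and open, $\Xi_e$ has no zero on $\partial O$, and $\deg(\Xi_e,O,0)\ne0$. These sets are non-empty and compact, and we have just found one. Property (P1) follows from excision and from the stability of the degree under uniformly small perturbations. Property (P2) follows from its additivity.
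\end{proof}

\subsection{Generic non-existence for unequal risk aversions}

We now take a constant matrix $\Sigma$, $A=\R^d$, $b(a)=a$, and payoffs $\ell_i$ that are linear in $X_T$, with $L=\Gamma\cdot X_T$. Let $\Uc$ be the set of $C^2$ functions $c$ on $\R^d$ such that $k^{-1}I\le\nabla^2c\le kI$ for some $k\ge1$, which may depend on $c$. We give $\Uc$ the topology of $C^2$ convergence on compact sets. For every cost $c\in\Uc$, Assumptions \ref{ass:tech} and \ref{ass:pay} hold.

\begin{theorem}[Non-existence]\label{thm:non}
In this model, suppose that $d\ge2$, that $\Gamma\ne0$, and that $\gamma_1,\dots,\gamma_N$ are not all equal. Then the costs for which there is no Nash equilibrium form an open and dense subset of $\Uc$.
\end{theorem}

\begin{remark}
Principals with different risk aversions typically keep exposures $q^i$ that point in different directions. We add a fine ripple to the technology, so that a tiny change in the total salary can push the effort in any direction. Each Principal then wants to push it along her own exposure, and no contract satisfies them all.
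\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Here $h(z)=c^*(\Sigma^{-\top}z)$, where $c^*$ is the Legendre transform. The map $c\mapsto h$ is a homeomorphism of $\Uc$. Indeed, if $c_n\to c$ and $y_n\to y$, the minimisers $\nabla c_n^*(y_n)$ of the convex functions $a\mapsto c_n(a)-y_n\cdot a$ converge to $\nabla c^*(y)$. Moreover $\nabla^2c^*=(\nabla^2c\circ\nabla c^*)^{-1}$ and $c^{**}=c$.

Put $\lambda:=\Sigma^\top\Gamma\neq0$. By Corollary \ref{cor:linear}, we must show that $\{h\in\Uc:\Nc(h,\lambda)=\emptyset\}$ is open and dense. It is open by Lemma \ref{lem:static}(iii).

For $h\in\Uc$ the function $H_\gamma(h;\cdot,\cdot)$ is $C^1$, and every $(z,q)\in\Nc(h,\lambda)$ satisfies
\begin{equation}\label{eq:foc}
0=\nabla_zH_{\gamma_i}(h;p,z)\big|_{p=z+q^i}=(\nabla^2h(z)+\gamma_iI)q^i-Rz.
\end{equation}
Since $\lambda\ne0$, it follows that $z\ne0$ and that $q^i\ne0$ for all $i$. We call the equilibrium \emph{aligned} if $q^1,\dots,q^N$ are collinear.

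\emph{Step 1: the functions $h$ with no aligned equilibrium are dense.} Assume that $\gamma_1\ne\gamma_2$, and choose orthonormal coordinates in which $\lambda$ lies on the first axis. Let $(z,q)$ be aligned. Write $M=\nabla^2h(z)$ and $q^1=rq^2$. By \eqref{eq:foc},
\[
(r-1)Mq^2=(\gamma_2-r\gamma_1)q^2.
\]
This excludes $r=1$, so $Mq^2=kq^2$ for some $k>0$. Using \eqref{eq:foc} again, we get $Mz=kz$ and $q^i=Rz/(k+\gamma_i)$. Therefore
\[
z=z(k):=\Big(1+\sum_i\frac R{k+\gamma_i}\Big)^{-1}\lambda,\qquad\partial_{11}h(z(k))=k,\qquad\partial_{12}h(z(k))=0.
\]
Smooth functions are dense in $\Uc$, by mollification. Let $h$ be smooth. For small $(\alpha,\beta)$, the function $h(z)+\frac\alpha2z_1^2+\beta z_1z_2$ belongs to $\Uc$. It can have an aligned equilibrium only if $(\alpha,\beta)$ lies on the smooth curve
\[
k\longmapsto\big(k-\partial_{11}h(z(k)),\,-\partial_{12}h(z(k))\big),\qquad k>0.
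\]
This curve has planar measure zero, which completes the step.

\emph{Step 2: the ripple.} Let $h\in\Uc$ have no aligned equilibrium. Take a non-zero smooth radial function supported in the ball of radius $1/3$, and let $\phi$ be its $\mathbb Z^d$-periodic extension. The range of $\nabla\phi$ is a closed ball of positive radius centred at the origin. Put
\[
h_\eps(z):=h(z)+\eta\eps^2\phi(z/\eps),\qquad0<\eps\le1.
\]
If $\eta>0$ is small, all these functions lie in a prescribed neighbourhood of $h$ in $\Uc$. We fix such an $\eta$ and claim that $\Nc(h_\eps,\lambda)=\emptyset$ for all small $\eps$.

Otherwise there are $(z_\eps,q_\eps)\in\Nc^s(h_\eps,\lambda)$ along a sequence $\eps\to0$. Since $h_\eps\to h$ in $\Kc$, Lemma \ref{lem:static} lets us assume that $(z_\eps,q_\eps)\to(z,q)\in\Nc(h,\lambda)$. We may also assume that $z_\eps/\eps$ converges to a point $y$ modulo $\mathbb Z^d$. For all $p$ and $z'$,
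\[
H_\gamma(h_\eps;p,z')=H_\gamma(h;p,z')+\eta\eps\,(p-z')\cdot\nabla\phi(z'/\eps)+\eta\eps^2\phi(z'/\eps).
\]
Fix $i$ and $x\in\R^d$, and put $p_\eps=z_\eps+q^i_\eps$. Optimality of $z_\eps$ gives
\[
0\ge\frac1\eps\Big(H_{\gamma_i}(h_\eps;p_\eps,z_\eps+\eps x)-H_{\gamma_i}(h_\eps;p_\eps,z_\eps)\Big)\longrightarrow\eta\,q^i\cdot\big(\nabla\phi(y+x)-\nabla\phi(y)\big),
\]
because the contribution of $H_{\gamma_i}(h;\cdot,\cdot)$ tends to zero by \eqref{eq:foc}. So $\nabla\phi(y)$ maximises the scalar product with $q^i\ne0$ over a centred ball, and is therefore a positive multiple of $q^i$. This holds for every $i$. Thus $(z,q)$ is aligned, a contradiction.
\end{proof}

Theorems \ref{thm:exist} and \ref{thm:non} combine into an exact criterion.

\begin{corollary}
Fix $d\ge2$, $N\ge2$, $R>0$ and $\gamma_1,\dots,\gamma_N\ge0$. A Nash equilibrium exists for all data satisfying Assumptions \ref{ass:tech} and \ref{ass:pay} if and only if $\gamma_1=\dots=\gamma_N$.
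\end{corollary}

\section{Application to the linear-quadratic model}\label{sec:lq}

\subsection{The equilibrium}

Let $A=\R^d$, $b(a)=Ka$ and $c(a)=|a|^2/2$, where $K$ and $\Sigma$ are constant invertible matrices. Then
\[
h(z)=\tfrac12\,z\cdot Mz,\qquad M:=\Sigma^{-1}KK^\top\Sigma^{-\top}.
\]
We put $G:=\big(I+R\sum_i(M+\gamma_iI)^{-1}\big)^{-1}$.

\begin{proposition}\label{prop:lq}
In this model, for all $\gamma_i\ge0$ and all payoffs satisfying Assumption \ref{ass:pay}, a Nash equilibrium exists. It is unique up to adding to the contracts constants that sum to zero. It is given by \eqref{eq:contract} with
\[
Z=G\zeta,\qquad Q^i=R(M+\gamma_iI)^{-1}G\zeta.
\]
If $L=\Gamma\cdot X_T$, then $\zeta=\Sigma^\top\Gamma$ and the effort is the constant $\nu^\star=K^\top\Sigma^{-\top}G\Sigma^\top\Gamma$.
\end{proposition}

\begin{proof}
The Hessian of $H_\gamma$ in $z$ is $-M-(R+\gamma)I$. Hence condition (B) holds, and \eqref{eq:foc} shows that $\Nc(h,\zeta)$ is the single point displayed above. The generator of \eqref{eq:incl} is then a quadratic form in $\zeta$. Lemma \ref{lem:lin}, applied to the difference of two solutions, gives uniqueness. If $L=\Gamma\cdot X_T$, the constant $\zeta=\Sigma^\top\Gamma$ gives a solution. We conclude by Theorem \ref{thm:char}.
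\end{proof}

For two risk-neutral Principals, this is the effort computed in \cite[Section 5.1]{MR}.

With unequal risk aversions, the equilibrium can be fragile. Take $d=2$, $\Sigma=I$, $M=\mathrm{diag}(1,2)$ and $\Gamma=(1,1)^\top$. Since $\Gamma$ is not an eigenvector of $M$, the static equilibrium is not aligned. By Step 2 of the proof of Theorem \ref{thm:non}, a periodic perturbation of $h$ with arbitrarily small $C^2$ norm leaves no equilibrium at all.

\subsection{Comparison with a parent firm}

Suppose that the Principals merge and share risk efficiently. The parent firm receives $L=\Gamma\cdot X_T$. Its risk aversion $\bar\gamma$ is given by $1/\bar\gamma=\sum_i1/\gamma_i$, with $\bar\gamma=0$ if some $\gamma_i$ vanishes. The proof of Theorem \ref{thm:char} also applies to one Principal. The parent firm therefore induces the effort
\[
\nu_a^\star=K^\top\Sigma^{-\top}G_a\Sigma^\top\Gamma,\qquad G_a:=\big(I+R(M+\bar\gamma I)^{-1}\big)^{-1}.
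\]
The next statement extends the comparison in \cite[Proposition 5.2]{MR} to risk-averse Principals.

\begin{proposition}
In the linear-quadratic model with $L=\Gamma\cdot X_T$ and $\Gamma\ne0$, we have $|\nu^\star|<|\nu_a^\star|$ for all $\gamma_1,\dots,\gamma_N\ge0$.
\end{proposition}

\begin{proof}
Let $m>0$ be an eigenvalue of $M$. The function $t\mapsto t/(1+mt)$ is strictly subadditive on $(0,\infty]$. At the points $t=1/\gamma_i$ this gives $\sum_i(m+\gamma_i)^{-1}>(m+\bar\gamma)^{-1}$. Hence $0<G<G_a$ on every eigenspace of $M$. With $\lambda=\Sigma^\top\Gamma$, we obtain $|\nu^\star|^2=G\lambda\cdot MG\lambda<G_a\lambda\cdot MG_a\lambda=|\nu_a^\star|^2$.
\end{proof}

\section{Conclusion}

For Principals with exponential or linear utility, and under Assumptions \ref{ass:tech} and \ref{ass:pay}, the game of Mastrolia and Ren reduces to one scalar backward inclusion. It has an equilibrium when the Principals are equally risk-averse, or when their static best replies are unique. With unequal risk aversions and several projects, a pure equilibrium generically fails to exist in the stationary linear model, although path-dependent contracts are allowed.

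Three questions remain open here. The ripple argument needs two directions, and we have not determined which risk aversions guarantee existence with a single project. We have not studied whether random choices of contracts restore existence. Finally, for other utilities a Principal's incentives depend on her wealth, and our scalar reduction does not apply.

\end{document}
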